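\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\hv}{\hat v}
\newcommand{\one}{\mathbf 1}

\title{Consistency Is Free in the Secretary Problem\\ with Predictions and an Adaptively Chosen Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the secretary problem in which a prediction of every candidate's value is given in advance. An algorithm is \emph{perfectly consistent} if it always hires the best candidate when the predictions are correct. Under random arrivals, this requirement lowers the optimal worst-case competitive ratio from $1/e\approx0.368$ to about $0.306$. Karisani, Daneshvaramoli, Beyhaghi, Hajiesmaili and Musco (2026) proposed letting the decision-maker choose the interview order, and left open whether some loss is still unavoidable.

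We show that there is no loss when the order may be chosen adaptively. We give a perfectly consistent algorithm that hires the best candidate with probability at least $1/e$ on every instance. A variant has competitive ratio $\max\{1/e,\,1-O(\epsilon)\}$, where $\epsilon$ is the largest multiplicative prediction error. The constant $1/e$ is optimal even without a consistency requirement. Thus adaptive order selection is strictly more powerful than random order, and it removes the tradeoff between consistency and robustness.
\end{abstract}

\section{Introduction}

In the secretary problem, $n$ candidates are interviewed one at a time. An interview reveals the candidate's value, and the candidate must be hired or rejected on the spot. Only one candidate can be hired. When the order is uniformly random, Dynkin's rule~\cite{Dyn63} hires the best candidate with probability at least $1/e$.

Fujii and Yoshida~\cite{FY24} gave the decision-maker a prediction $\hv_i$ of each value $v_i$. With $\epsilon=\max_i|1-\hv_i/v_i|$, their algorithm obtains a $\max\{0.215,\frac{1-\epsilon}{1+\epsilon}\}$ fraction of the best value in expectation. It is therefore \emph{consistent} (optimal when $\epsilon=0$) and \emph{robust} (constant-competitive for every $\epsilon$). They also proved that consistency has a price: no consistent algorithm retains the ratio $1/e$. That price is now known. The optimal robustness under random order is $S^*\approx0.306$~\cite{CT26}; see also~\cite{BCGY26}.

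An employer who has predictions can usually also decide whom to interview when. Karisani et al.~\cite{KDBHM26} formalized this as the \emph{Chosen Order Secretary Problem} (COSP), in contrast to the random-order problem (ROSP), and obtained robustness $0.262$. They left two questions open. Does consistency force the robustness below $1/e$ in COSP too? Is COSP strictly easier than ROSP? To our knowledge, the best published guarantee for COSP is the value $S^*$ that it inherits from ROSP.

\subsection{Our Contributions}

We answer both questions for a decision-maker who may choose each interviewee after seeing the earlier interviews. We call this setting \emph{adaptive COSP}.

\paragraph{Optimal robustness with perfect consistency.}
Our algorithm hires the best candidate with probability $1$ when the predictions are correct, and with probability at least $1/e$ on every instance (Theorem~\ref{thm:main}). No larger constant is possible, even for expected value. The optimal robustness for adaptive COSP is therefore exactly $1/e$, which is strictly more than the optimum for ROSP.

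\paragraph{Approximately correct predictions.}
The guarantee does not depend on exact equality between values and predictions. A variant that does not know $\epsilon$ has competitive ratio
\[
\max\{1/e,\;1-C\epsilon\}
\]
for an absolute constant $C$ (Theorem~\ref{thm:smooth}). Under random order this is impossible for every $C$~\cite{FY24}.

\paragraph{Scope.}
The algorithm of~\cite{KDBHM26} fixes its schedule before the first interview, whereas ours revises its schedule. We do not determine the optimum for fixed schedules. Also, our constant $C$ is large: at robustness exactly $1/e$, we obtain the ratio $\frac{1-\epsilon}{1+\epsilon}$ only for small $\epsilon$.

\subsection{Technical Overview}

Index the candidates by decreasing prediction, and call a candidate a \emph{mistake} if its value differs from its prediction. Until a mistake has been seen, consistency dictates every decision: candidate $1$ must be hired and everyone else rejected. The first requirement is the obstruction under random order~\cite{CT26}. We can meet it for free by running Dynkin's rule with candidate $1$ last. The second requirement remains. The best candidate may be correctly predicted and arrive before every mistake, and then it has to be rejected.

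\paragraph{Forced rejections also help.}
Suppose Dynkin's rule wants to hire a correctly predicted candidate and consistency forbids it. If this candidate is not the best, Dynkin's rule was about to fail, so the rest of the run can be used for any purpose. We interview the remaining candidates in predicted order, which finds the best candidate whenever it is correctly predicted. If $k$ candidates other than $1$ are mistakes, the gain minus the loss is exactly
\[
\frac1e\int_{1/e}^1(1-t)^k\,\frac{1-2t}{t^2}\,dt .
\]
This is nonnegative for all $k\ge2$. A very simple algorithm thus attains $1/e$ on every instance with at least three mistakes.

\paragraph{Instances with few mistakes.}
For $k=0$ and $k=1$ the integral is about $-0.104$ and $-0.006$. We repair the larger deficit by sometimes withholding candidate $2$ from the sample. This hurts other instances, on which Dynkin's rule has nothing to spare. We compensate them from two sources. One is a more careful use of the runs in which Dynkin's rule has already failed. The other is an \emph{exchange} operation that makes two candidates less likely to be sampled together. An exchange never hurts Dynkin's rule, and we use it to add success probability where it is needed.

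\subsection{Related works}

\paragraph{Secretary problems with predictions.}
Antoniadis et al.~\cite{AGKK20} study a prediction of the maximum value. The model used here, and the idea of trusting the predictions until an error appears and then following Dynkin's rule, are due to Fujii and Yoshida~\cite{FY24}. Choo and Ling~\cite{CL24} proved an upper bound of $1/3$ for ROSP before the optimum was found. Balkanski, Ma and Maggiori~\cite{BMM24} also require a constant probability of hiring the best candidate. Extensions to several hires appear in~\cite{BHM26,YCGT26}.

\paragraph{Order selection.}
Scheduling the top-predicted candidate was proposed by Karisani et al.~\cite{KDBHM26} and by Yiming~\cite{Yim26}, who obtained robustness $0.229$. Adaptive choice of the order is the free-order model of Jaillet, Soto and Zenklusen~\cite{JSZ13}. For prophet inequalities, order selection is known to beat random order~\cite{BC23}.

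\paragraph{Tools.}
We use the continuous-time form of Dynkin's rule~\cite{Bru84} and the standard device of padding with dummy candidates. Our exchange is an instance of the elementary transfer that changes dependence while preserving marginals, as in~\cite{Tch80}.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} sets up the model and notation. Section~\ref{sec:main} presents the algorithm and proves the $1/e$ guarantee. Section~\ref{sec:smooth} treats approximate predictions. Technical proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

An instance consists of values $v_i\ge0$ and predictions $\hv_i\ge0$ for $i\in[n]$, all fixed in advance. The algorithm knows the predictions. In each step it chooses an unseen candidate, learns its value, and irrevocably hires or rejects it. The competitive ratio is the worst-case ratio of the expected hired value to $\max_i v_i$.

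No algorithm has a ratio above $1/e$ by a constant. For every $\eta>0$, all large $n$ and every stopping rule, there is a distribution for which the rule obtains at most a $1/e+\eta$ fraction of the expected maximum of $n$ i.i.d.\ draws~\cite{CDFS19}. With equal predictions and i.i.d.\ values, choosing the order has no effect, so this bound applies here.

\paragraph{Conventions.}
In all comparisons of values and predictions, ties are broken in favor of the smaller index. We assume $\hv_1>\hv_2>\cdots$ and write $i^*$ for the best candidate. Candidate $i$ is \emph{correct} if $v_i=\hv_i$, and $M$ is the set of mistakes. A set is \emph{clean} if it contains no mistake. A \emph{record} is a candidate who is better than everyone interviewed earlier.

We append correct dummy candidates $i>n$ with $v_i=\hv_i=-i$. The algorithm simulates their interviews, and hiring a dummy means hiring nobody.

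\paragraph{The baseline.}
Let $\tau=1/e$ and $u=1-\tau$. Give each $i\ge2$ an independent time $t_i\sim\mathrm{Unif}[0,1]$. The \emph{sample} is $S=\{i:t_i\le\tau\}$. Throughout, \emph{Dynkin's rule} rejects the sample, interviews the other candidates in order of time with candidate $1$ last, and hires the first record. Dummies beyond the first sampled index larger than $n+6$ play no role and are discarded, so all runs are finite.

Dynkin's rule hires $i^*$ with probability exactly $\tau$. If $i^*=1$, it succeeds when the second-best candidate is sampled. Otherwise, given $t_{i^*}=t>\tau$, it succeeds when the best earlier candidate is sampled. This has probability $\tau/t$, and $\int_\tau^1\tau/t\,dt=\tau$.

\paragraph{Clean picks.}
Suppose the first record after the sample is a candidate $j\ne1$, and everyone interviewed before $j$ is correct. We then call $j$ the \emph{clean pick}. It may itself be a mistake. Define
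\[
d_k=\int_\tau^1(1-t)^k\frac{\tau}{t}\,dt,\qquad
f_k=\int_\tau^1(1-t)^{k+1}\frac{\tau}{t^2}\,dt,\qquad
\sigma_k=f_k-d_k .
\]
We have $d_0=\tau$, $f_0=1-2\tau$, $d_k=d_{k-1}-\tau u^k/k$ and $f_k=f_{k-1}-d_k$. To six decimals:
\begin{center}
\begin{tabular}{crrrrrr}
\toprule
$k$&0&1&2&3&4&5\\ \midrule
$d_k$&0.367879&0.135335&0.061837&0.030864&0.016180&0.008755\\
$f_k$&0.264241&0.128906&0.067069&0.036204&0.020024&0.011269\\
$\sigma_k$&$-0.103638$&$-0.006429$&0.005231&0.005340&0.003844&0.002515\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:pick}
\begin{enumerate}[label=(\alph*),nosep]
\item Let $i\ge2$, and suppose that exactly $a$ candidates other than $1$ and $i$ are mistakes or are better than $i$. Then $i$ is the clean pick with probability $d_a$.
\item Let $A\subseteq\{2,3,\dots\}$ be a finite nonempty set containing $M\setminus\{1\}$. With probability $f_{|A|-1}$, there is a clean pick outside $A$ that precedes all of $A$.
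\end{enumerate}
\end{lemma}
\begin{proof}
In both parts, the candidates not mentioned are correct. Among them alone, no record occurs in $(\tau,t)$ with probability $\tau/t$, so the time of their first record has density $\tau/t^2$. In (a), given $t_i=t$, we need no such record before $t$, and the $a$ candidates must come after $t$. In (b), all of $A$ must come after the first such record. Integrate over $t$.
\end{proof}

\section{Adaptive Chosen Order Secretary Problem with Prediction}\label{sec:main}

We first analyze a simple algorithm that handles almost all instances. We then describe the full algorithm and prove its guarantee.

\subsection{Algorithm Intuition}

\begin{algorithm}[ht]
\caption{Reject and Scan}\label{alg:simple}
\begin{algorithmic}[1]
\State Follow Dynkin's rule, hiring candidate $1$ if it is reached, with one exception.
\If{there is a clean pick $j$ and $j$ is correct}
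\State Reject $j$. Interview the unseen candidates in index order, but keep $j+1$ for last.
\State Hire the first record $i$ with $v_i>\hv_{i+1}$. Hire $j+1$ if it is reached.
\EndIf
\end{algorithmic}
\end{algorithm}

The special treatment of $j+1$ matters only in Section~\ref{sec:smooth}.

\begin{proposition}\label{prop:simple}
Algorithm~\ref{alg:simple} is perfectly consistent. It hires $i^*$ with probability at least $\tau$ if $i^*\in M\cup\{1\}$. Otherwise it does so with probability $\tau+\sigma_k$, where $k=|M\setminus\{1\}|$.
\end{proposition}
\begin{proof}
If $M=\emptyset$, candidate $1$ is hired either at the end or at the start of the scan. If $i^*\in M\cup\{1\}$, the algorithm leaves Dynkin's rule only when that rule fails. Otherwise, it loses $d_k$ from the runs in which $i^*$ is the clean pick. By Lemma~\ref{lem:pick}(b), another correct candidate is the clean pick with probability $f_k$. The scan then hires $i^*$, because every $i<i^*$ has $v_i<v_{i^*}\le\hv_{i+1}$.
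\end{proof}

Since $\sigma_k\ge0$ for $k\ge2$ (Lemma~\ref{lem:seq}), only $k\le1$ needs repair. If $M=\{1\}$ and $i^*=2$, candidate $1$ must precede candidate $2$ with probability $\tau$, but the scan provides only $f_0=1-2\tau$. Adjustment (A5) below supplies the missing $3\tau-1$. The other changes cover the deficit $\sigma_1$ and compensate the instances that (A5) hurts.

\subsection{The Algorithm}

Call candidate $2$ \emph{high} if $v_2>\hv_2$, \emph{middle} if $\hv_3<v_2\le\hv_2$, and \emph{low} if $v_2<\hv_3$. A correct candidate $2$ is middle. If $2$ is low, let $r=\max\{j:\hv_j>v_2\}\ge3$. Put $\varphi=1$ if $2$ is middle, $\varphi=0.991$ if $r=3$, and $\varphi=0.923$ if $r\ge4$.

We use two subroutines. \textsc{Greedy} interviews the unseen candidates in a fresh random order, with candidate $1$ last if it is unseen, and hires the first record. \textsc{Scan} interviews the unseen candidates among $3,4,\dots$ in index order and hires the first correct one.

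\paragraph{Recovery rules.}
After rejecting a clean pick $j$, the algorithm proceeds as follows. Any hire ends the run.
\begin{enumerate}[label=(R\arabic*)]
\item \emph{$j=2$ is middle.} Run \textsc{Greedy}.
\item \emph{$j=2$ is low.} Interview $1$ and hire it if $v_1>\hv_3$. Then run \textsc{Scan}.
\item \emph{$j=3$.} Give each unseen $i\ge4$ a fresh time $s_i\sim\mathrm{Unif}[0,1]$. Interview those with $s_i<0.74$ in this order until a mistake $x$ appears. Hire $x$ if $v_x>\hv_2$ and $s_x>0.26$, or if $v_x>\hv_3$ and $s_x>0.52$. If no mistake appeared, interview $1$ and hire it if $v_1>\hv_2$. Next, interview $2$ and hire it if it is middle. Then run \textsc{Greedy}.
\item \emph{$j\ge4$.} Interview the unseen candidates $i>j$ in index order until a mistake $x$ appears. If $v_x>\hv_2$, hire $x$ with probability $1/2$. If no mistake appeared, interview $1$ and hire it if $v_1>\hv_2$. Next, interview $2$. If it is high, run \textsc{Greedy}. Otherwise, hire it with probability $\varphi$ if $v_2>\hv_j$, and then run \textsc{Scan}.
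\end{enumerate}

\paragraph{Exchanges.}
Let $E\subseteq(\tau,1]^2$ have area $|E|\le\tau^2$. The operation $\textsc{Exchange}(i,j,E)$ changes only the time of $i$. If $(t_i,t_j)\in E$, it moves $i$ into the sample (an \emph{in-move}). If $i,j\in S$, then with probability $|E|/\tau^2$ it draws $(x,y)$ uniformly from $E$ and moves $i$ to time $x$ (an \emph{out-move}).

\paragraph{Adjustments.}
Draw $\omega\sim\mathrm{Unif}[0,1]$. All conditions below refer to the original times.
\begin{enumerate}[label=(A\arabic*)]
\item If $3\in S$ and $t_2>1/2$, apply $\textsc{Exchange}(4,5,E')$, where
\[E'=\{(x,y)\in(\tau,0.94)^2:\min(x,y)<1/2\},\qquad |E'|<0.134<\tau^2 .\]
\item If $4\in S$ and $S\setminus\{2,3\}$ is clean, apply $\textsc{Exchange}(2,3,E'')$, where $E''=\{0.795<x<y\le1\}$. The out-move is made when $\omega>1-\delta$, where $\delta=|E''|/\tau^2\approx0.155$.
\item Suppose $2\in S$ is low, $4\le j\le r$, and $S\setminus\{2,j-1,j\}$ is clean. Let $z=\sqrt{u^2-2\tau^2}$. Given the other times, let $E_j$ consist of the pairs $(t_{j-1},t_j)\in(\tau,1]^2$ for which $t_j<1-z$ and $j$ is the first record after the sample among $3,\dots,r$, \emph{ranked by predictions}. Since $t_j<t_{j-1}$ on $E_j$, we have $|E_j|\le(u^2-z^2)/2=\tau^2$, with equality if $r=4$.

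Apply $\textsc{Exchange}(j-1,j,E_j)$ with two changes. First, omit the out-move if $j$ is correct, unless $r=4$ and $0.71<\omega<1-\delta$. Second, after an in-move with $j\ge5$, if $j$ is reached and $2$ is the only mistake seen up to and including $j$, switch to (R2).
\item Suppose $2,4\in S$, candidate $2$ is low with $r\ge5$, and $t_3>1-w_r$, where $w_5=0.1$ and $w_r=0.19$ for $r\ge6$. If $3$ is reached and $2$ is the only mistake seen up to and including $3$, reject $3$ and switch to (R2).
\item Suppose $2,3\in S$, the set $S\setminus\{2\}$ is clean, and $\omega<\lambda$, where $\lambda=0.71$ if $4\in S$ and $\lambda=0.8$ otherwise. Withhold $2$, and continue in order of time until a mistake $x\ge4$ appears. Hire $x$ if $v_x>\hv_3$ and $t_x>0.64$. Otherwise interview $2$, hire it if it is middle and $t_x>0.445$, and then resume Dynkin's rule. If no such $x$ appears, interview $1$, hire it if $v_1>\hv_2$, and otherwise hire $2$.
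\end{enumerate}

\begin{algorithm}[ht]
\caption{Consistent and $1/e$-Robust Algorithm for Adaptive COSP}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $\omega$ and the times $t_i$ for $i\ge2$.
\State Interview and reject the sample, applying (A1), (A2), (A3) and (A5).
\State Follow Dynkin's rule on the adjusted times, except as specified in (A3), (A4) and (A5).
\If{there is a clean pick $j$, and either $j\ge3$ is correct or $j=2$ is not high}
\State Reject $j$ and follow the matching rule among (R1)--(R4).
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Competitive Ratio Guarantee}

\begin{theorem}\label{thm:main}
On every instance, Algorithm~\ref{alg:main} hires the best candidate with probability at least $1/e$. If all predictions are correct, it does so with probability $1$.
\end{theorem}

The next lemma, proved in Appendix~\ref{app:adjust}, lets us account for the parts of the algorithm separately.

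\begin{lemma}\label{lem:adjust}
\begin{enumerate}[label=(\alph*),nosep]
\item At most one adjustment takes effect in any run, and the algorithm can be implemented online.
\item None of (A1)--(A3) decreases the success probability of Dynkin's rule, even if the runs that (A3) sends to (R2) count as failures.
\item The adjustments neither change nor create runs with a correct clean pick $j\ge3$. They preserve the probability that $2$ is a rejected clean pick, with one exception. If $3\in M$ or $2$ is low, the in-move of (A2) cancels this event whenever it is made, and the out-move does not restore it.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=\Pr[\text{hire }i^*]-\tau$. By Lemma~\ref{lem:adjust}, the algorithm can lose relative to Dynkin's rule in only three ways: $i^*$ is a rejected clean pick, (A4) rejects $i^*$, or (A5) applies. Every hire of $i^*$ by a recovery rule is a gain, and so is every increase due to an exchange. We use the constants
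\begin{gather*}
L=\tau^2(0.71\tau+0.8u)\approx0.103787,\qquad L'=0.8\tau^2\approx0.108268,\\
\nu=\tau|E''|\approx0.007730,\qquad \kappa=\tau^3(0.29-\delta)\approx0.006708,
\end{gather*}
and we write $\psi_k=0.923f_k-d_k$.

When $M\setminus\{1\}=\{2\}$ and $r\ge4$, let $X_r$ be the probability that (A3) makes an in-move, and let $Y_r$ be the probability that it does so with $j\ge5$. Lemma~\ref{lem:XY} computes both. On these instances (A3) makes an out-move only if $r=4$, and then with probability $\kappa$.

\paragraph{Case 0: $M=\emptyset$.}
Every clean pick is rejected. Rules (R1), (R3), (R4) and (A5) then hire candidate $1$, as does a run that reaches the end. Rules (R2), (A3) and (A4) never apply. This proves consistency.

\paragraph{Case 1: $i^*=2$ is high, or $3\in M$ and $i^*\in(M\cup\{1\})\setminus\{2\}$.}
Here $i^*$ is never a rejected clean pick, and (A4) does not apply. Adjustment (A5) requires $3$ to be correct and $2$ to be sampled, so it either does not apply or acts on runs where Dynkin's rule fails. Hence $\Delta\ge0$.

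\paragraph{Case 2: $i^*\ge3$ is correct.}
Candidates $1,\dots,i^*-1$ are mistakes and $2$ is low. Let $k=|M\setminus\{1\}|\ge1$. Let $\mu$ count the candidates other than $1$ and $2$ that are mistakes or are better than $2$. Then $\mu\ge\max(k,r-2)$.

We lose $d_k$ when $i^*$ is the clean pick. We gain $d_\mu$ when $2$ is the clean pick, since (R2) then hires $i^*$. Another correct candidate is the clean pick with probability $f_k$, and then (R4) hires $i^*$ unless it hires $2$. It hires $2$ with total probability $\varphi f_\mu$, by Lemma~\ref{lem:pick}(b). Before the adjustments, the balance is
\begin{equation}\label{eq:bal}
\sigma_k-(\varphi f_\mu-d_\mu).
\end{equation}
Adjustment (A5) costs nothing, since it requires a correct candidate $3$ in the sample.

\smallskip\noindent\emph{Case (2.1): $r=3$.}
Then $i^*=3$ and $\mu=k$, so \eqref{eq:bal} equals $0.009f_k$. The only further loss comes from the in-move of (A2). At $(t_2,t_3)=(x,y)$, the unadjusted run succeeds exactly when the other $k-1$ mistakes in $M\setminus\{1\}$ arrive after $x$. The adjusted run succeeds whenever they arrive after $y$. The loss is therefore at most
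\[
\tau\int_{E''}\bigl((1-x)^{k-1}-(1-y)^{k-1}\bigr)\,dx\,dy=\tau\,\frac{k-1}{k(k+1)}\,0.205^{k+1}.
\]
For $k=1$ this is zero, and $\Delta>0.001$. For $k\ge2$ it is at most $\tau\,0.205^{k+1}/6$. At $k=2$ this is less than $0.00053<0.009f_2$, and larger $k$ follow from $f_{k+1}\ge0.48f_k$ (Lemma~\ref{lem:seq}).

\smallskip\noindent\emph{Case (2.2): $r\ge4$ and $k\ge2$.}
When (A2) applies, $2$ is worse than the sampled candidate $4$, so no clean pick is cancelled. Adjustment (A4) costs at most $\tau^2\,0.19^k/k$. For $k=2$, Lemma~\ref{lem:seq} gives
\[\Delta\ge\sigma_2-\psi_3-\tau^2\,0.19^2/2>0.0002 .\]
For $k\ge3$, it shows that \eqref{eq:bal} is at least $\sigma_k-\psi_k=0.077f_k\ge0.0027\cdot0.48^{k-3}$, which exceeds $\tau^2\,0.19^k/k$.

\smallskip\noindent\emph{Case (2.3): $r\ge4$ and $k=1$.}
Now $i^*=3$ and $\mu=r-2$, and again (A2) cancels nothing. Candidate $3$ is hired after every out-move of (A3) and after every in-move with $j\ge5$. Dynkin's rule fails on the original times in all these runs. Adjustment (A4) costs $\tau^2w_r$. Thus
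\[
\Delta\ge
\begin{cases}
\sigma_1-\psi_2+\kappa>0.0002,&r=4,\\
\sigma_1-\psi_3+Y_5-0.1\tau^2>0.002,&r=5,\\
\sigma_1-\psi_4+Y_6-0.19\tau^2>0.001,&r\ge6.
\end{cases}
\]

\paragraph{Case 3: $i^*=2$ is not high and $3\in M$.}
Let $k=|M\setminus\{1,2\}|\ge1$. Adjustments (A4) and (A5) do not apply. We lose at most $d_k$, and (R4) gains $\varphi f_k$. For $k\ge2$ this gives $\Delta\ge\psi_k\ge0$. If $k=1$, then $4$ is correct, so $v_2>\hv_4$ and $\varphi\ge0.991$. In addition, (A2) reduces the loss by $\nu$. Hence $\Delta\ge0.991f_1-d_1+\nu>0.00014$.

\paragraph{Notation for the remaining cases.}
From now on, candidate $3$ is correct and $i^*\ne3$. Let $m$ be the number of mistakes with index at least $4$. Of these, $h$ are better than both $2$ and $3$, and $\ell$ are worse than $3$. Let $b=m-h-\ell$. By Lemma~\ref{lem:pick}, rule (R3) is used with probability $d_{m+1}$ and rule (R4) with probability $f_{m+1}$. These add up to $f_m$.

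If $m=0$, then (A5) applies with probability $L$. If $m\ge1$, each of the $m$ mistakes is the candidate $x$ of (A5), at time $t>\tau$, with density $L(1-t)^{m-1}$ if $4\notin M$ and $L'(1-t)^{m-1}$ if $4\in M$. On these runs, Dynkin's rule hires the earliest of the $h$ candidates, or reaches candidate $1$ if $h=0$. We will use the following observation.
\begin{quote}
$(\ast)$ At times when (A5) rejects both $x$ and $2$, it loses only if $x=i^*$. If $h\ge2$, this loss is cancelled by the equally likely event that $x$ is the second best of the $h$ candidates. In that event Dynkin's rule fails and (A5) succeeds.
\end{quote}

\paragraph{Case 4: $3\notin M$ and $i^*=2$ is middle.}
We lose $d_m$. Rule (R4) always hires $2$, and (R3) does so unless its first mistake has $0.52<s_x<0.74$. If $m=0$, then (A5) also hires $2$, so $\Delta\ge\sigma_0+L>0.00014$. If $m\ge1$, then (A5) hires $2$ whenever $0.445<t_x<0.64$, so
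\[
\Delta\ge\sigma_m+L(0.555^m-0.36^m)-d_{m+1}(0.48^m-0.26^m).
\]
For $m=1$ this exceeds $0.0002$. For $m\ge2$ we have $\sigma_m\ge0$. By convexity,
$0.555^m-0.36^m\ge\frac{0.195}{0.22}(0.48^m-0.26^m)$, and $\frac{0.195}{0.22}L>d_{m+1}$. Hence $\Delta\ge0$.

\paragraph{Case 5: $3\notin M$, $2$ is middle, and $i^*\notin\{2,3\}$.}
Let $\pi=1/h$ if $i^*\ge4$, and $\pi=\one[h=0]$ if $i^*=1$. Candidate $2$ is the clean pick with probability $d_m$, and (R1) then succeeds with probability $\pi$. If $m=0$, (A5) loses at most $L<d_0$.

Let $m\ge1$. On the runs of (A5) with $t_x>0.445$, Dynkin's rule succeeds with conditional probability $\pi$, which bounds our loss. For earlier times we use $(\ast)$. This gives
\[
\Delta\ge\pi\Bigl(d_m-L'\,0.555^m-L'\int_\tau^{0.445}(1-t)^{m-1}dt\Bigr),
\]
which is nonnegative by Lemma~\ref{lem:jensen}.

\paragraph{Case 6: $3\notin M$, $2$ is not middle, and $i^*=1$.}
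Only (A5) can lose, and only if $h=0$, which we now assume.

\smallskip\noindent\emph{Case (6.1): $2$ is high.}
If $m=0$, then (A5) hires $1$, because $v_1>v_2>\hv_2$. Otherwise it loses at most $L'\,0.36^m$. Rule (R3) succeeds whenever its first mistake has $s_x<0.26$, and (R4) succeeds with probability at least $1/2$. Hence
\[\Delta\ge0.26\,d_{m+1}+f_{m+1}/2-L'\,0.36^m .\]
This exceeds $0.01$ for $m=1$, and it stays positive for larger $m$ by Lemma~\ref{lem:seq}(b).

\smallskip\noindent\emph{Case (6.2): $2$ is low.}
If $m\ge1$, then $x$ is worse than $3$, and (A5) goes on to hire $1$. So let $m=0$, where the loss is at most $L$.

We gain when $2$ is the clean pick. This has probability $d_{r-2}$, less $\nu$ if $r=3$. We gain on every in-move of (A3): for $j=4$ the second-best candidate $3$ joins the sample, and for $j\ge5$ rule (R2) hires $1$. Every out-move of (A3) is a loss, and every use of (A4) is a gain. The net gains are as follows.
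\begin{center}
\begin{tabular}{lll}
\toprule
$r$&net gain is at least&which exceeds\\ \midrule
$3$&$d_1-\nu$&$0.127$\\
$4$&$d_2+X_4-\kappa$&$0.1049$\\
$5$&$d_3+X_5+0.1\tau^2$&$0.113$\\
$6$&$d_4+X_6+0.19\tau^2$&$0.118$\\
$\ge7$&$X_7+0.19\tau^2$&$0.105$\\
\bottomrule
\end{tabular}
\end{center}
Every entry exceeds $L$.

\paragraph{Case 7: $3\notin M$, $2$ is not middle, and $i^*\ge4$.}
Here $i^*$ is one of the $h\ge1$ best mistakes counted above. Before time $0.64$, we bound the loss of (A5) by $(\ast)$. After that time, (A5) differs from Dynkin's rule only when $x$ is one of the $b$ candidates, and it then loses $1/h$. Its loss is therefore at most
\begin{equation}\label{eq:loss}
\frac{L'}{m}\Bigl(\one[h=1]\,(u^m-0.36^m)+\frac bh\,0.36^m\Bigr).
\end{equation}
Define
\[
N_m=d_{m+1}\bigl(m-1-(m-2)\,0.74^m-0.26^m\bigr)-L'\bigl(u^m+(m-2)\,0.36^m\bigr).
\]
By Lemma~\ref{lem:N}, $N_m>0$ unless $m\in\{2,3\}$, while $N_2>-0.0145$ and $N_3>-0.0069$.

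\smallskip\noindent\emph{Case (7.1): $v_{i^*}<\hv_2$.}
Then $2$ is low and $b=0$, so by \eqref{eq:loss} we may assume $h=1$. Rule (R3) fails only if $i^*$ is its first mistake and $s_{i^*}<0.52$. This has probability $(1-0.48^m)/m$, so
\[
m\Delta\ge d_{m+1}(m-1+0.48^m)-L'(u^m-0.36^m).
\]
The right side equals $N_1$ for $m=1$. It exceeds $0.008$ for $m\in\{2,3\}$, and it is at least $N_m$ for $m\ge4$.

\smallskip\noindent\emph{Case (7.2): $v_{i^*}>\hv_2$.}
In (R3), each of the $m$ mistakes comes first, at time $s$, with density $(1-s)^{m-1}$. If $s<0.26$ and $x\ne i^*$, then $x$ is rejected and \textsc{Greedy} succeeds with probability at least $1/h$. If $0.26<s<0.74$, the same holds when $x$ is one of the $\ell$ candidates, and $x$ is hired when $x=i^*$. So (R3) succeeds with probability at least
\[
\frac{(m-1)(1-0.74^m)+(1+\ell)(0.74^m-0.26^m)}{mh}.
\]
Combining this with \eqref{eq:loss} and $b\le m-1-\ell$ gives
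\begin{equation}\label{eq:seven}
mh\Delta\ge N_m+\ell\bigl(d_{m+1}(0.74^m-0.26^m)+L'\,0.36^m\bigr)+\one[h\ge2]\,L'(u^m-0.36^m).
\end{equation}
The coefficients of $\ell$ and $\one[h\ge2]$ both exceed $0.028$ when $m=2$, and both exceed $0.011$ when $m=3$.

It remains to treat $m\in\{2,3\}$ with $h=1$ and $\ell=0$. Then $2$ is high, and the other $m-1$ mistakes lie between $v_3$ and $v_2$. We need a further gain of $0.00725$ if $m=2$, and of $0.0023$ if $m=3$. Inequality \eqref{eq:seven} has not used (R4) or (A1). Let $j$ be the smallest correct index that is at least $4$.

Suppose first that some mistake has index larger than $j$. Candidate $j$ is the clean pick with probability $d_{m+2}$, and (R4) then finds a mistake $x$. If $x=i^*$, it is hired with probability $1/2$. Otherwise $x$ is rejected with probability at least $1/2$, and \textsc{Greedy} hires $i^*$. The gain is at least $d_4/2>0.008$ for $m=2$ and $d_5/2>0.004$ for $m=3$.

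Otherwise the $m$ mistakes are $4,\dots,m+3$, and we use the gain of (A1), given by \eqref{eq:exch} in the appendix. Let $t=t_{i^*}$, and consider $3\in S$ and $t_2>\max(t,1/2)$. The integrand of \eqref{eq:exch} is always nonnegative, and it equals $1$ in the following situations.
\begin{itemize}[nosep]
\item $i^*\in\{4,5\}$, the other member of $\{4,5\}$ arrives before $t$, and $t_6>t$ if $m=3$.
\item $i^*=6$, the worse member of $\{4,5\}$ arrives before $t$, and the better one arrives after $t$.
\end{itemize}
Since $1-t\ge0.94-t$, in both situations the gain is at least
\[
\tau\int_\tau^{0.94}\bigl(\min(t,\tfrac12)-\tau\bigr)\bigl(1-\max(t,\tfrac12)\bigr)(0.94-t)^{m-2}\,dt .
\]
This exceeds $0.00759$ for $m=2$ and $0.00243$ for $m=3$, which suffices.

\paragraph{Completing the proof.}
If $3\in M$, one of Cases 1--3 applies. If $3\notin M$, then Case 2 covers $i^*=3$, Cases 1 and 4 cover $i^*=2$, and Cases 5--7 cover the rest. Hence $\Delta\ge0$ on every instance.
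\end{proof}

\section{Approximately Correct Predictions}\label{sec:smooth}

Let $\epsilon$ be the least number such that $|v_i-\hv_i|\le\epsilon v_i$ for all $i$, or $\infty$ if there is none. For a tolerance $\theta\in[0,1)$, define the \emph{rounded value} $\tilde v_i$ to be $\hv_i$ if $|v_i-\hv_i|\le\theta v_i$, and $v_i$ otherwise. Rounded values can be computed online, and
\begin{equation}\label{eq:round}
(1-\theta)v_i\le\tilde v_i\le(1+\theta)v_i .
\end{equation}
Running Algorithm~\ref{alg:main} on the rounded values gives robustness $\frac{1-\theta}{1+\theta}\cdot\frac1e$ for any $\theta$. For small $\theta$ we can remove this loss. Rounding hurts only when it changes who is best, and in that case the runner-up is also an excellent hire.

\begin{theorem}\label{thm:smooth}
Let $\theta=4\cdot10^{-5}$. On the rounded values, run Algorithm~\ref{alg:simple} with probability $0.001$ and Algorithm~\ref{alg:main} otherwise. The competitive ratio is at least $1/e$, and it is at least $\frac{1-\epsilon}{1+\epsilon}$ when $\epsilon\le\theta$. In particular, it is at least $\max\{1/e,\,1-C\epsilon\}$ with $C=16000$.
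\end{theorem}

\begin{proof}
If $\epsilon\le\theta$, the rounded instance has no mistakes, so candidate $1$ is hired. For every $i$ we have $(1+\epsilon)v_1\ge\hv_1\ge\hv_i\ge(1-\epsilon)v_i$, as required. For robustness, assume $n\ge2$. Below, $M$, $i^*$ and the second-best candidate $c$ refer to the rounded instance.

\paragraph{The mixture hires $i^*$ with probability at least $\tau$.}
By Proposition~\ref{prop:simple}, Algorithm~\ref{alg:simple} falls below $\tau$ only if $i^*\ge2$ is correct and $|M\setminus\{1\}|\le1$. It then falls short by less than $0.104$. On these instances, Cases 2.1, 2.3, 3 and 4 give $\Delta>0.00014$, and $0.999\cdot0.00014>0.001\cdot0.104$.

\paragraph{Algorithm~\ref{alg:simple} hires $i^*$ or $c$ with probability at least $\tau+0.03$.}
If $c=1$, it is hired whenever $i^*\in S$, so the total is at least $2\tau+\sigma_0$. Now let $c\ne1$. Dynkin's rule hires $c$ with probability $d_0$ if $i^*=1$, and $d_1$ otherwise. Algorithm~\ref{alg:simple} does the same unless $c$ is a correct clean pick. There are three possibilities.
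\begin{itemize}
\item Some mistake lies outside $\{1,i^*\}$. By Lemma~\ref{lem:pick}(a), $c$ is hired with probability at least $\min(d_0-d_1,d_1-d_2)>0.07$. Also, $i^*$ is hired with probability at least $\tau+\sigma_1$.
\item $M\subseteq\{1,i^*\}$ and $i^*\in M\cup\{1\}$. Then $i^*+1$ is correct, so $\tilde v_{i^*}>\hv_{i^*+1}$. After $c$ is rejected, the only possible record is $i^*$, and the scan hires it. The total is at least $\tau+d_1$.
\item $M=\{1\}$, $i^*=2$ and $c=3$. If $2$ is the clean pick and $3$ is still unseen, the scan hires $3$. This has probability $d_1$, so the total is $f_0+d_1>\tau+0.03$.
\end{itemize}

\paragraph{Final bound.}
If $i^*$ has the largest true value, the first claim gives ratio $\tau$. Otherwise the true best candidate has rounded value at most $\tilde v_c$. By \eqref{eq:round}, both $i^*$ and $c$ then have at least a $1-2\theta$ fraction of the largest true value. The mixture hires one of them with probability at least $\tau+3\cdot10^{-5}$, and $(1-2\theta)(\tau+3\cdot10^{-5})>\tau$. Finally, $1-C\epsilon<1/e$ when $\epsilon>\theta$.
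\end{proof}

\section{Concluding Remarks}

A decision-maker who can choose the next interviewee adaptively gives up nothing in the worst case by following correct predictions. The optimal robustness of a perfectly consistent algorithm rises from about $0.306$ under random order to exactly $1/e$.

Two questions remain. The first is whether $1/e$ is attainable with a schedule fixed in advance; our recovery rules rely on rescheduling. The second is whether the full guarantee $\max\{1/e,\frac{1-\epsilon}{1+\epsilon}\}$ is attainable. It would also be interesting to know whether consistency is free for matroid constraints in the free-order model.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:adjust}}\label{app:adjust}

\paragraph{Part (a).}
We go through the possible values of $S\cap\{2,3\}$.
\begin{itemize}[nosep]
\item If it is empty, only the in-move of (A2) can occur.
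\item If it is $\{3\}$, only (A1) can act.
\item If it is $\{2\}$, an out-move of (A3) needs a mistake in $S\setminus\{2\}$. An in-move of (A3) needs $S\setminus\{2\}$ clean and $4\notin S$. Adjustment (A4) needs $S\setminus\{2\}$ clean and $4\in S$.
\item If it is $\{2,3\}$, the possibilities are (A5) and the out-moves of (A2) and (A3). If $4\notin S$, only (A5) can act. If $4\in S$ is a mistake, only (A3) can. If $4\in S$ is correct, the three use disjoint ranges of $\omega$.
\end{itemize}
Let $J$ be the smallest sampled index that is at least $3$. The index $j$ in (A3) is unique. For an out-move it is $J+1$, and for an in-move it is the first predicted record.

For the implementation, note that (A1) depends only on the times and can be applied first. Next, interview the sample except for $2$ and $J$. This decides the out-move of (A2). If $2,3\in S$, no mistake has appeared, and $\omega<\lambda$, interview $3$. This decides (A5), and no other adjustment is possible. In all other runs, interview $2$ if it is still in the sample, which decides the out-move of (A3). Then interview $J$ if it is still in the sample, which decides the in-moves.

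\paragraph{Part (b).}
In each exchange, the set $E$ and the condition for applying the exchange depend only on the instance and on the times of the other candidates. Fix those times. Let $W(x,y)$ indicate that Dynkin's rule succeeds when $(t_i,t_j)=(x,y)$, where $0$ stands for being sampled. The exchange changes the success probability by
\begin{equation}\label{eq:exch}
\int_E\bigl(W(0,y)+W(x,0)-W(0,0)-W(x,y)\bigr)\,dx\,dy .
\end{equation}
The integrand is nonnegative. By symmetry, assume $v_i>v_j$. If $i$ is sampled, then $j$ is irrelevant, so $W(0,y)=W(0,0)$. Moving a candidate other than $i^*$ into the sample never destroys a success, so $W(x,0)\ge W(x,y)$. This handles (A1), (A2), and (A3) with $j\in M$.

Consider (A3) with $j$ correct. On $E_j$, candidate $j$ is better than the whole original sample. On the original times, Dynkin's rule therefore stops by time $t_j$, before $j-1$ arrives. So the in-move alone never destroys a success. The switch to (R2) does not destroy one either: it happens at time $t_j$, and only if $j-1$ is correct, which implies $i^*\ne j$. For $r=4$, the adjustment is a mixture of the in-move alone and the full exchange, and both are harmless.

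\paragraph{Part (c).}
A correct clean pick $j\ge3$ requires that $2,3\notin S$ and that $j$ precede $2$. With $2,3\notin S$, only the in-move of (A2) can act. It has $4\in S$ and $t_2<t_3$, so there is no such pick. In every adjusted run, $2$ or $3$ is sampled, so none is created.

Adjustments (A3)--(A5) act only when $2\in S$, and they create no clean pick of $2$. In (A1), $2$ is a rejected clean pick exactly when $3$ is correct, $2$ is middle, and all mistakes of index at least $4$ follow $2$. If at most one of $4,5$ is a mistake, this probability is unchanged, because an exchange preserves the law of each single time (with all sampled times identified). If both are mistakes, the event fails before and after every move, since one of them arrives before $1/2<t_2$.

In (A2), suppose that $3$ is correct and $2$ is middle. Then $2$ is the clean pick at $(x,y)\in E''$ exactly when it is the clean pick at $(x,0)$, so the two moves balance. If $3\in M$ or $2$ is low, then $2$ is never the clean pick at $(x,0)$. \qed

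\subsection{Lemmas}

\begin{lemma}\label{lem:seq}
\begin{enumerate}[label=(\alph*),nosep]
\item $\sigma_k\ge\psi_k\ge0$ for $k\ge2$. Also $\psi_2<\psi_3$, and $\psi_k$ is nonincreasing for $k\ge3$.
\item $d_{k+1}\ge0.36\,d_k$ and $f_{k+1}\ge0.48\,f_k$ for $k\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\psi_2\approx0.000067$, $\psi_3\approx0.002552$ and $\psi_4\approx0.002302$. If $g\ge0$ before a point $t_0$ and $g\le0$ after it, then $\int(1-t)^{k+1}g\ge(1-t_0)\int(1-t)^kg$. So once such an integral is nonnegative, it stays so for all larger $k$. With $g(t)=\tau(0.923-1.923t)/t^2$ on $[\tau,1]$, we have $\psi_k=\int(1-t)^kg$ and $\psi_k-\psi_{k+1}=\int(1-t)^k\,t\,g$. This proves (a).

By Cauchy--Schwarz, the ratios $d_{k+1}/d_k$ and $f_{k+1}/f_k$ are nondecreasing. Part (b) follows from their values at $k=0$.
\end{proof}

\begin{lemma}\label{lem:XY}
The sequences $X_r$ and $Y_r$ are nondecreasing. Moreover, $X_4=\tau^3$, $X_5>0.0689$, $X_6>0.0763$, $X_7>0.0793$, $Y_5>0.0252$ and $Y_6>0.0356$.
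\end{lemma}
\begin{proof}
Candidate $2$ is sampled with probability $\tau$. Let $3,\dots,q+2$ be the longest unsampled prefix of $3,\dots,r$. The first predicted record is the earliest of these $q$ candidates. They all miss the sample, with the earliest arriving before $1-z$, with probability $u^q-z^q$. Each is equally likely to be the earliest. Put $\rho_q=\tau$ for $q<r-2$ and $\rho_{r-2}=1$. Then
\[
X_r=\tau\sum_{q=2}^{r-2}\rho_q\,(u^q-z^q)\frac{q-1}{q},\qquad
Y_r=\tau\sum_{q=2}^{r-2}\rho_q\,(u^q-z^q)\frac{q-2}{q}.
\]
The stated values follow from $z\approx0.359035$. Monotonicity follows from $u^{q+1}-z^{q+1}\ge(1-\tau)(u^q-z^q)$.
\end{proof}

\begin{lemma}\label{lem:jensen}
For $m\ge1$, we have $d_m-L'\int_\tau^{0.445}(1-t)^{m-1}dt\ge L'\,0.555^m$.
\end{lemma}
\begin{proof}
On $[\tau,0.515]$, let $g(t)=\tau/t-\one[t<0.445]\,L'/(1-t)$, which is nonnegative. The left side is at least $\int(1-t)^mg$. Direct integration gives $\int g\approx0.10967>L'$ and $\int(1-t)g\approx0.06129>0.555\int g$. Jensen's inequality finishes the proof.
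\end{proof}

\begin{lemma}\label{lem:N}
$N_2>-0.0145$, $N_3>-0.0069$, and $N_m>0$ for all other $m\ge1$.
\end{lemma}
\begin{proof}
Direct evaluation gives $N_1\approx0.00022$, $N_2\approx-0.01448$, $N_3\approx-0.00688$ and $N_4\approx0.00005$. Let $m\ge5$. Under the weight $(1-t)^{m+1}$ on $[\tau,1]$, the mean of $t$ is $\tau+u/(m+3)$. By Jensen's inequality,
\[
d_{m+1}\ge\frac{u^{m+2}}{m+2}\cdot\frac{\tau}{\tau+u/8}\ge0.82\,\frac{u^{m+2}}{m+2}.
\]
The first term of $N_m$ is therefore at least $0.82\,u^{m+2}\,\frac{m-1}{m+2}\,(1-0.74^5)>0.14\,u^m$. The subtracted term is at most $L'u^m\bigl(1+3(0.36/u)^5\bigr)<0.13\,u^m$.
\end{proof}

\end{document}
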